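# Finding Dense Subgraphs within the Square Root of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for Densest $k$-Subgraph (DkS) are accurate on graphs with only $d$ large eigenvalues, but they take time exponential in $d$. We ask what low rank buys in polynomial time. We give an algorithm that, for every $d$ at once, finds density at least $(\mathsf{opt}-\max\{\lambda_{d+1},0\})/(6\sqrt d)$. The same guarantee holds when one vertex must be chosen from each of $k$ colour classes, which is Max 2-CSP over arbitrary alphabets.

For the colourful problem we prove that the exponent $1/2$ is optimal under the randomized Exponential Time Hypothesis. The proof shows that the consistency graph of a low-degree test has nearly the same approximate rank as an identity matrix. For DkS we also give a tradeoff: ratio $O(1+\sqrt{d\log n/t})$ in time $n^{O(t)}$.

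## 1. Introduction

The input to *Densest $k$-Subgraph* (DkS) is an $n$-vertex graph and an integer $k\ge2$. The goal is to choose $k$ vertices whose induced average degree, or *density*, is as large as possible. In the *colourful* version (CDkS), the vertices are partitioned into $k$ independent sets, and exactly one vertex is taken from each. CDkS is Max 2-CSP in graph language: colours are variables, vertices are their values, and edges are satisfying pairs. We write $\mathsf{opt}$ for the optimal density.

Worst-case guarantees for these problems are weak. Bhaskara et al. (2010) approximate DkS within $n^{1/4+\epsilon}$, and a ratio of $n^{o(1)}$ would refute Gap-ETH (Manurangsi, 2017). Papailiopoulos, Mitliagkas, Dimakis and Caramanis (2014) therefore proposed guarantees that depend on the spectrum. They solve a bilinear problem exactly on a rank-$d$ approximation of the adjacency matrix. This loses a factor of about two, plus twice the magnitude of the first discarded eigenvalue. The running time is about $n^{d+1}$, so the guarantee is out of reach once the number of large eigenvalues is more than a constant.

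**Our Contributions.** We remove the exponential dependence on $d$ and determine what this costs. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the adjacency matrix $A$, in signed order. Put $\theta_d=\max\{\lambda_{d+1},0\}$ and $\theta_n=0$.

**Theorem 1.** *For both DkS and CDkS, a deterministic polynomial-time algorithm finds a solution of density at least*
$$\max_{1\le d\le n}\ \frac{\mathsf{opt}-\theta_d}{6\sqrt d}.$$

Thus, if $d$ eigenvalues exceed $\mathsf{opt}/2$, the ratio is $12\sqrt d$. It does not depend on $n$, on $k$, on the alphabet size, or on the negative eigenvalues. For DkS it improves on $n^{1/4}$ whenever $d=o(\sqrt n)$.

**Optimality of the exponent.** Our main technical result is a matching lower bound for CDkS. The randomized Exponential Time Hypothesis (ETH) says that 3SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm.

**Theorem 2.** *Assume randomized ETH and fix $\epsilon\in(0,1/2)$. Consider unweighted bipartite CDkS instances, given with an integer $d\ge\log n$ such that all but $d$ eigenvalues lie in $[-k/d,k/d]$. No polynomial-time algorithm distinguishes*
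$$\mathsf{opt}\ge k/3\qquad\text{from}\qquad \mathsf{opt}\le k/d^{1/2-\epsilon}.$$
*With edge weights in $[0,1]$, the same holds for adjacency matrices of rank at most $d$.*

Together, the two theorems show that the approximability exponent of Max 2-CSP in terms of rank is exactly $1/2$. The lower bound uses the colour constraint. We do not determine the exponent for uncoloured DkS (see Section 4).

**Trading time for accuracy.** For DkS we interpolate between Theorem 1 and the exponential-time regime.

**Theorem 3.** *For every $t\ge1$, in time $n^{O(t)}$ one can find a $k$-subgraph of density*
$$\Omega\!\left(\max_d\ \frac{\mathsf{opt}-\theta_d}{1+\sqrt{d\log n/t}}\right).$$

Accepting a loss of $O(\rho)$ therefore divides the exponent of the running time by about $\rho^2$.

### 1.1. Related work

*Low-rank algorithms:* Enumeration in a low-dimensional space underlies the work of Arora et al. (2010), Alon et al. (2013), Papailiopoulos et al. (2014) and Stevens et al. (2026). Semidefinite hierarchies give related guarantees (Barak et al., 2011; Guruswami & Sinop, 2011). The work closest to our setting is that of Anderson et al. (2025), who count only the large positive eigenvalues of the label-extended graph of a 2-CSP. All of these algorithms take time exponential in the rank parameter.

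*Rounding:* We use the lift of Lovász & Schrijver (1991). Comparing a trace with a Frobenius norm is familiar from global correlation rounding (Barak et al., 2011). Barak et al. (2014) combined conditioning with nonnegativity of coefficients to optimize over the sphere. Hopkins & Tiegel (2026) obtain ratios polynomial in the dimension for $2\to q$ norms, using Frobenius bounds and short candidate lists. The coupling behind Theorem 3 is modelled on tangent martingales (Kwapień & Woyczyński, 1992).

*Hardness:* Our reduction has subexponential size, as in birthday repetition (Aaronson et al., 2014). Dinur & Manurangsi (2018) proved nearly optimal hardness for 2-CSPs in terms of the number of variables. Our soundness proof uses the near-transitivity idea of Raz & Safra (1997). Our encoding borrows routing and zero-testing from short PCPs (Polishchuk & Spielman, 1994; Ben-Sasson & Sudan, 2008). Passing from short factorizations to approximate rank by random projection is standard (Lee & Shraibman, 2009). The new ingredient is the extrapolation in Section 3.

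## 2. Proposed Algorithm

The density of a $k$-set $S$ is $\mathbf 1_S^TA\mathbf 1_S/k$. For DkS, let
$$K=\{x\in[0,1]^n:\ \textstyle\sum_i x_i\le k\}.$$
For CDkS, let $K$ consist of the nonnegative vectors whose sum on each colour class is at most one. Inequalities and absolute values of vectors and matrices are entrywise.

**The bilinear version.** As in Papailiopoulos et al. (2014), it is enough to find a good pair of vectors. Proofs omitted from the main text are in the supplemental material.

**Lemma 1.** *Given $u,v\in K$, one can find in polynomial time a feasible set $S$ with $\mathbf 1_S^TA\mathbf 1_S\ge u^TAv/6$.*

### 2.1. Candidates from one semidefinite program

Fix $d$, and write $\theta=\theta_d$ and $B=A-\theta I$. The matrix $B$ has at most $d$ positive eigenvalues.

**Step 1:** *Impose a minimum degree.* Let
$$K_\theta=\{x\in K:\ Ax\ge(\theta/2)x\}.$$
On this polytope the negative diagonal of $B$ is harmless, because
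$$|Bx|\le Ax\qquad\text{for all }x\in K_\theta. \tag{1}$$

**Step 2:** *Lift.* Solve the following program over vectors $z$ and symmetric matrices $X$:
$$\mathsf{sdp}_d=\max\{\operatorname{tr}(BX):\ X\succeq zz^T,\ z\in K_\theta,\ Xe_i\in z_iK_\theta\text{ for all }i\}. \tag{2}$$

**Step 3:** *Read off candidates.* These are $z$ and the vectors $z^i=Xe_i/z_i$ for $z_i>0$. All of them lie in $K_\theta$.

**Algorithm 1**

1. For each $d=1,\dots,n$, solve (2) and collect the candidates.
2. Choose the candidates $u,v$ that maximize $u^TAv$.
3. Output the set that Lemma 1 produces from $u,v$.

**Computational Complexity.** The algorithm solves $n$ semidefinite programs of polynomial size. As is customary, we ignore the exponentially small additive errors of the solver.

### 2.2. Approximation Guarantees

The degree constraint costs at most $\theta$ in density.

**Lemma 2.** *Some $x\in K_\theta$ has $x^TBx\ge k(\mathsf{opt}-\theta)$. Hence $\mathsf{sdp}_d\ge k(\mathsf{opt}-\theta_d)$.*

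The rounding costs a factor of $\sqrt d$.

**Lemma 3.** *Let $(z,X)$ be feasible for (2), and let $\beta$ be the largest value of $u^TAv$ over its candidates $u,v$. Then $\operatorname{tr}(BX)\le\sqrt d\,\beta$.*

*Proof.* For any $C\succeq0$, the matrix $C^{1/2}BC^{1/2}$ has at most $d$ positive eigenvalues. By Cauchy–Schwarz,
$$\operatorname{tr}(BC)\le\sqrt{d\cdot\operatorname{tr}(BCBC)}. \tag{3}$$
Applying (1) to each column of $X$ gives $|BX|\le AX$. Therefore
$$\operatorname{tr}(BXBX)\le\operatorname{tr}(AXAX)=\sum_{i,j:\,z_iz_j>0}A_{ij}z_iz_j\,(z^i)^TAz^j\le\beta\, z^TAz\le\beta^2 .$$
Now take $C=X$ in (3). ∎

Theorem 1 follows from Lemmas 1–3.

**Remark 1.** For $\theta=0$, the proof uses only that $A\ge0$ and that $K$ is a polytope in the nonnegative orthant. The midpoint $y=(u+v)/2$ has $y^TAy\ge u^TAv/2$. So every quadratic form with nonnegative coefficients and $d$ positive eigenvalues can be maximized within $2\sqrt d$ over every such polytope given by inequalities. By Theorem 2, this exponent is optimal.

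**Graph dependent bounds.** The algorithm also certifies that $\mathsf{opt}\le\min_d(\theta_d+\mathsf{sdp}_d/k)$.

## 3. The Extrapolation Framework

For Theorem 2 we need a hard instance with gap $1/\delta$ whose matrix can be approximated entrywise, within $O(\delta)$, in rank about $\delta^{-2}$. Even an identity matrix needs rank about $\delta^{-2}$ for this accuracy (Alon, 2009), so there is almost no slack.

Our vertices will be polynomials on hyperplanes over $\mathbb F_q$. Two vertices will be adjacent when their polynomials agree on the intersection of their hyperplanes. We approximate this relation by testing agreement on small random subspaces.

Let $\Delta$ be a tuple of forms (homogeneous polynomials) of degree $D$ on a vector space $W$ over $\mathbb F_q$. Define
$$p_r(\Delta)=\Pr_{y_1,\dots,y_r\in W}\big[\Delta\text{ vanishes on }\operatorname{span}(y_1,\dots,y_r)\big].$$
When $\Delta$ is the difference of two vertices, we will see that $p_r$ is an inner product of vectors of squared length $q^r$.

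**Two hyperplanes.** Suppose the zero set of $\Delta$ is a union of two hyperplanes. Then $p_r=2q^{-r}-q^{-2r}$. So $p_r$ alone has error $\delta\approx q^{-r}$ and squared length about $1/\delta$, and random projection gives only rank $\delta^{-4}$. However, the combination $(p_{r+1}-p_r/q)/(1-1/q)$ still equals $1$ when $\Delta=0$, and it cancels the leading term. It nearly squares the error, while the squared length grows by only about $q$.

**The general case.** Any fixed number of terms can be cancelled, for all zero sets at once. Define $\alpha_0,\dots,\alpha_c$ by
$$\sum_{j=0}^c\alpha_ju^j=\prod_{i=1}^c\frac{u-q^{-i}}{1-q^{-i}} .$$
For $q\ge8$ we have $\sum_j|\alpha_j|\le(1-\sum_iq^{-i})^{-2}\le2$.

**Lemma 4.** *For every $c\ge1$ there is an integer $\ell>c$ with the following property. For all $D\ge1$, all primes $q\ge4(c+1)D$, and all $W$ and $\Delta$ as above,*
$$\Big|\sum_{j=0}^c\alpha_j\,p_{\ell+j}(\Delta)-\mathbf 1[\Delta=0]\Big|\le q^{-c\ell}.$$

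It is essential that $\ell$ does not depend on $D$ or on $\dim W$. This lets us fix the dimension first and then let the degree grow.

### 3.1. Constructing the graph

Fix $c$, take $\ell$ from Lemma 4, and set $m=3c\ell+8$. We reduce from 3-colouring an $N$-vertex graph $G$ of maximum degree four. Under randomized ETH this has no $2^{o(N)}$-time algorithm (Impagliazzo et al., 2001; Garey et al., 1976).

After padding, $N=h^m$ with $h$ a power of two. We assume throughout that $N$ is large in terms of $c$. Choose a prime $q\in[N,2N]$, and put
$$D=5mh,\qquad \delta=q^{-c\ell},\qquad \kappa=q^{m-1}.$$
We use four affine maps of $\mathbb F_q^m$. The map $\pi_0$ is the identity, $\pi_1$ shifts the coordinates cyclically, $\pi_2$ doubles $x_1$, and $\pi_3$ adds one to $x_1$.

**Lemma 5.** *In polynomial time one can write a system of identities, in $s=O(\log^2N)$ unknown polynomials $f_1,\dots,f_s\in\mathbb F_q[x_1,\dots,x_m]$ of degree at most $D$, that is solvable if and only if $G$ is 3-colourable. Each identity is of one of two kinds:*

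- *Local: $P(x,f_1(x),\dots,f_s(x))=0$, where the left side has degree at most $5D$ for every choice of the unknowns.*
- *Twisted: $f_a=f_b\circ\pi$, with $\pi\in\{\pi_0,\dots,\pi_3\}$.*

We include the trivial identity $f_a=f_a\circ\pi_0$ for every $a$. Now homogenize with a new variable $x_0$. The unknowns become forms of degree $D$ on $V=\mathbb F_q^{m+1}$, and each $\pi$ becomes an invertible linear map.

The space $V$ has more than $q^m$ linear hyperplanes. So we can choose two families $\mathcal H,\mathcal H'$ of $\kappa$ hyperplanes each, omitting $\{x_0=0\}$, such that $\pi H\notin\mathcal H'$ for all $H\in\mathcal H$ and all four maps $\pi$.

*Vertices.* A vertex is a pair $(H,f)$, where $H\in\mathcal H\cup\mathcal H'$ and $f$ is an $s$-tuple of degree-$D$ forms on $H$. Its colour is $H$. It is *valid* if the local identities hold at every point of $H$ with $x_0=1$.

*Edges.* Valid vertices $(H,f)$ and $(H',f')$, with $H\in\mathcal H$ and $H'\in\mathcal H'$, are adjacent if, for every twisted identity $f_a=f_b\circ\pi$,
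$$f_a(x)=f'_b(\pi x)\qquad\text{for all }x\in H\cap\pi^{-1}H'. \tag{4}$$

Let $E$ be the bi-adjacency matrix and $n_0$ the number of vertices. A form on a hyperplane has $\binom{D+m-1}{m-1}=\Theta(h^{m-1})$ coefficients, so
$$N^{\Omega(1)}\le\log n_0=O(N^{1-1/m}\log^3N)=o(N). \tag{5}$$

### 3.2. Gap and rank

**Lemma 6.** *If $G$ is 3-colourable, then some choice of one vertex per colour spans $\kappa^2$ edges. Otherwise every such choice spans fewer than $2\delta\kappa^2$ edges.*

**Lemma 7.** *In randomized time $n_0^{O(1)}$ one can compute a matrix $M$ of rank $O(q^{(2c+18)\ell}\log n_0)$ with $|M-E|\le6\delta$.*

The gap is about $q^{c\ell}$ and the rank is about $q^{(2c+18)\ell}$. Taking $c$ large gives Theorem 2.

## 4. Open Problem

For uncoloured DkS, Theorem 1 shows that the best exponent of $d$ is at most $1/2$. Taking $d=n$ shows that any exponent below $1/4$ would beat the ratio of Bhaskara et al. (2010), and that a ratio of $d^{o(1)}$ would refute Gap-ETH. Our hard instances do not close this gap. They may contain large bicliques between two colour classes, and only the colour constraint excludes those.

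---

# Supplemental Material

We use the following standard facts about a nonzero polynomial of degree $D<q$ over $\mathbb F_q$. It vanishes on at most a $D/q$ fraction of points. If it vanishes on a hyperplane, then it is divisible by the equation of that hyperplane. In particular, it vanishes on at most $D$ hyperplanes.

## A. Approximation Guarantees

### A.1. Proof of Lemma 1

A nonnegative linear function is maximized over $K$ at the indicator of a feasible set. Optimizing first over $u$ and then over $v$ gives feasible sets $S_1,S_2$ with $\mathbf 1_{S_1}^TA\mathbf 1_{S_2}\ge u^TAv$. Their union $U$ has $\mathbf 1_U^TA\mathbf 1_U\ge u^TAv$.

For DkS, keep a random $k$-subset of $U$. Each edge survives with probability at least $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$. For CDkS, keep a random vertex of $U$ from each colour. Each edge survives with probability at least $1/4$. The method of conditional expectations derandomizes both choices. ∎

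### A.2. Proof of Lemma 2

Start with an optimal set $S$, so that $\mathbf 1_S^TB\mathbf 1_S=k(\mathsf{opt}-\theta)$. Deleting a vertex $v$ changes this value by $\theta-2\deg_S(v)$. So we may repeatedly delete vertices of degree below $\theta/2$ without decreasing it. The indicator $x$ of the remaining set lies in $K_\theta$, and $(x,xx^T)$ is feasible for (2). ∎

## B. Proof of Lemma 4: Extrapolation

If $\Delta=0$, the claim holds because $\sum_j\alpha_j=1$. Assume $\Delta\ne0$, and call a subspace *null* if $\Delta$ vanishes on it. Fix $r>c$. Let $U$ be the span of independent uniform points $y_1,\dots,y_r\in W$.

### B.1. Null subspaces usually lie in large ones

Call a null subspace *exceptional* if it lies in no null subspace of codimension at most $c$.

**Proposition 1.** $\Pr[U\text{ is exceptional}]\le2q^{-(c+1)(r-c-1)}$.

*Proof.* For each non-null subspace $\Lambda$, fix coordinates on $\Lambda$ and a component $g$ of $\Delta$ that is nonzero on $\Lambda$. Let $u\in\Lambda$ be a zero of $\Delta$. Its *order* $e$ is the least order of a partial derivative of $g|_\Lambda$ that is nonzero at $u$. The characteristic exceeds $D$, so $1\le e\le D$. Fix a derivative $g'$ of order $e-1$ whose gradient at $u$ is nonzero. The kernel of this gradient is a hyperplane of $\Lambda$, which we denote by $\Lambda[u]$.

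Let $U_0\subseteq\Lambda$ be null, and suppose $u$ has the least order among the points of $U_0$. Then $g'$ vanishes at every point of $U_0$. So $g'|_{U_0}$ is the zero polynomial, and $U_0\subseteq\Lambda[u]$. The points of $U_0$ of larger order are zeros of a fixed derivative that is nonzero on $U_0$. Hence
$$\Pr_{u\in U_0}\big[U_0\not\subseteq\Lambda[u]\big]\le D/q. \tag{6}$$

Set $\Lambda_0=W$, and set $\Lambda_i=\Lambda_{i-1}[y_i]$ for as long as this is defined. Let $\mathcal E$ be the event that $\Lambda_{c+1}$ is defined and contains $y_{c+2},\dots,y_r$. The subspace $\Lambda_{c+1}$ has codimension $c+1$ and depends only on $y_1,\dots,y_{c+1}$. Therefore $\Pr[\mathcal E]\le q^{-(c+1)(r-c-1)}$.

Now fix an exceptional $U_0$. Every subspace of codimension at most $c$ that contains $U_0$ is non-null. So if the $y_i$ are independent and uniform in $U_0$, then (6) shows that $\mathcal E$ fails with probability at most $(c+1)D/q\le1/4$.

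If $\dim U_0\le r$, such points span $U_0$ with probability at least $\prod_{i\ge1}(1-q^{-i})\ge1/2$. Conditioning on this gives $\Pr[\mathcal E\mid U=U_0]\ge1/2$. Summing over exceptional $U_0$ proves the proposition. ∎

### B.2. Few large null subspaces suffice

**Proposition 2.** *There is a family $\mathcal L$ of at most $q^{2c^2}$ null subspaces, with codimensions in $[1,c]$, such that every null subspace of codimension at most $c$ lies in a member of $\mathcal L$.*

*Proof.* Given a subspace $W'$ and a budget $c'\le c$, we recursively cover the null subspaces of codimension at most $c'$ in $W'$. If $W'$ is null, output $W'$. If it is not null and $c'=0$, output nothing.

Otherwise, take a maximal collection of these null subspaces whose annihilators in the dual of $W'$ pairwise intersect trivially. For a uniform $y\in W'$, the events that $y$ lies in each of them are pairwise independent. Each has probability at least $q^{-c}$. If there were $q^c$ of them, the second moment inequality would give their union probability at least $1/2>D/q$. This is impossible, so there are fewer than $q^c$.

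Their annihilators thus contain at most $q^{2c}$ nonzero functionals in total. By maximality, every subspace we must cover lies in the kernel of one of these functionals. Recurse into each kernel with budget $c'-1$.

Starting from $(W,c)$, the recursion has depth at most $c$ and branching at most $q^{2c}$. ∎

### B.3. Inclusion–exclusion

Let $\mathcal M$ be the set of intersections of nonempty subfamilies of $\mathcal L$ that have codimension at most $c$. Each is an intersection of at most $c$ members, so $|\mathcal M|\le|\mathcal L|^c$. Define integers $\nu_\Lambda$ by
$$\sum_{\Lambda'\in\mathcal M,\ \Lambda'\supseteq\Lambda}\nu_{\Lambda'}=1\qquad\text{for each }\Lambda\in\mathcal M .$$
Induction on codimension gives $\sum_\Lambda|\nu_\Lambda|\le(1+|\mathcal M|)^c$. Put
$$\phi(U)=\sum_{\Lambda\in\mathcal M}\nu_\Lambda\mathbf 1[U\subseteq\Lambda].$$

If $U$ lies in no member of $\mathcal L$, then $\phi(U)=0$. Otherwise, let $\Lambda_U$ be the intersection of the members that contain $U$. An element of $\mathcal M$ contains $U$ exactly when it contains $\Lambda_U$. So $\phi(U)=1$ whenever $\Lambda_U$ has codimension at most $c$.

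Thus $\phi(U)$ differs from $\mathbf 1[U\text{ is null}]$ in only two cases:

- $U$ is exceptional. Proposition 1 bounds this probability.
- $U$ lies in an intersection of at most $c+1$ members of $\mathcal L$ that has codimension greater than $c$. This has probability at most $|\mathcal L|^{c+1}q^{-(c+1)r}$.

Taking expectations, there is an integer $c_1$, depending only on $c$, such that
$$\Big|p_r(\Delta)-\sum_{\Lambda\in\mathcal M}\nu_\Lambda\,q^{-r\operatorname{codim}\Lambda}\Big|\le q^{c_1-(c+1)r}.$$

Neither $\mathcal M$ nor $\nu$ depends on $r$. Also, $\sum_j\alpha_jq^{-(\ell+j)i}=0$ for $1\le i\le c$. So the main terms cancel, and
$$\Big|\sum_j\alpha_jp_{\ell+j}(\Delta)\Big|\le2q^{c_1-(c+1)\ell}.$$
Taking $\ell=\max\{c_1,c\}+1$ proves Lemma 4. ∎

## C. Hardness of Approximation

### C.1. Proof of Lemma 5

Identify the vertices of $G$ with the grid $\Gamma=\{0,\dots,h-1\}^m$. Every function on $\Gamma$ extends to a polynomial of degree at most $mh$.

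By the Combinatorial Nullstellensatz (Alon, 1999), a polynomial $P$ vanishes on $\Gamma$ if and only if
$$P=\sum_{i=1}^m Q_i\prod_{a=0}^{h-1}(x_i-a)\qquad\text{for some }Q_i\text{ with }\deg Q_i\le\deg P.$$
So a condition "$P=0$ on $\Gamma$" becomes a local identity with $m$ new unknowns.

Split the edges of $G$ greedily into seven matchings, and regard each as an involution $\mu$ of $\Gamma$. Let $\chi_\mu$ interpolate the indicator of the points that $\mu$ moves. Introduce unknowns $f$ and $g_\mu$, and require on $\Gamma$ that
$$f(f-1)(f-2)=0,\qquad \chi_\mu\cdot\big((f-g_\mu)^2-1\big)\big((f-g_\mu)^2-4\big)=0,\qquad g_\mu=f\circ\mu .$$
These conditions say exactly that $f$ is a proper 3-colouring. It remains to express the last one.

Write the points of $\Gamma$ in binary. Every permutation of $\{0,1\}^{\log_2N}$ is an efficiently computable product of $2\log_2N-1$ permutations, each of which changes at most one designated bit (Beneš, 1964). Introduce one unknown per factor. It then suffices to express $g'=g\circ\sigma$ on $\Gamma$, where $\sigma(x)\in\{x,\ x\pm2^je_i\}$ for fixed $i,j$.

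The translations $x\mapsto x\pm2^je_i$ are words of length $O(\log N)$ in $\pi_1,\pi_2,\pi_3$ and their inverses. Indeed, $\pi_2^j\pi_3\pi_2^{-j}$ adds $2^je_1$, and conjugating by powers of $\pi_1$ changes the coordinate. Using one unknown and one twisted identity per letter, we obtain unknowns $g^\pm(x)=g(x\pm2^je_i)$. For an inverse letter, we exchange the two unknowns in the identity.

Now require $g'=\chi^0g+\chi^+g^++\chi^-g^-$ on $\Gamma$, where the polynomials $\chi^0,\chi^\pm$ interpolate the indicators of the three cases.

This uses $O(\log^2N)$ unknowns, and any solution gives a colouring. Conversely, a colouring gives a solution in which the $Q_i$ have degree at most $5mh=D$ and all other unknowns have degree at most $mh$. For arbitrary unknowns of degree at most $D$, every local identity has degree at most $mh+4D\le5D$. ∎

### C.2. Proof of Lemma 6

If the system has a solution, its restrictions to the hyperplanes span all $\kappa^2$ edges.

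Conversely, suppose a choice $(H,f_H)$ spans at least $2\delta\kappa^2$ edges. We identify each chosen vertex with its hyperplane. Repeatedly deleting vertices of degree below $\delta\kappa$ leaves a nonempty *core* of minimum degree at least $\delta\kappa$. All its vertices are valid.

**Agreement is nearly transitive.** For any two hyperplanes in $\mathcal H\cup\mathcal H'$, write $H\sim H'$ if $f_H=f_{H'}$ on $H\cap H'$. By (4) with $\pi_0$, adjacent hyperplanes agree. Call a triple *bad* if $H_1\sim H_2\sim H_3$ but $H_1\not\sim H_3$.

In a bad triple, $f_{H_1}-f_{H_3}$ is nonzero on $W=H_1\cap H_3$ and vanishes on $W\cap H_2$. Given $H_1$ and $H_3$, there are thus at most $D$ choices for $W\cap H_2$. Each has codimension three in $V$, and so lies in $q^2+q+1$ hyperplanes. The number of bad triples is therefore at most $4\kappa^2\cdot2Dq^2\le q^3\kappa^2$.

**A random tree.** Take a rooted tree of depth two in which each internal node has $5D+1$ children. It has $T=O(h^2)\le q/8$ nodes. Map the root to a uniform core vertex in $\mathcal H'$. Map each other node to a uniform core neighbour of the image of its parent.

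Given all earlier nodes, each node takes any particular value with probability at most $1/(\delta\kappa)$. So the probability that some three distinct nodes form a bad triple is at most
$$\frac{T^3q^3\kappa^2}{(\delta\kappa)^3}\le\frac{q^6}{\delta^3\kappa}=\frac1q .$$
If no triple is bad, induction along paths of the tree shows that all nodes pairwise agree.

We also require two general-position properties:

1. The defining linear forms of any three distinct nodes are linearly independent.
2. For each depth-one node $H$ and each $\pi$, the subspaces $H\cap\pi^{-1}H'$ are distinct as $H'$ ranges over the children of $H$.

To maintain these, a new node must avoid at most $(T^2+4T)(q+1)\le q^3$ hyperplanes. So they fail with probability at most $Tq^3/(\delta\kappa)\le1/q$. Fix a tree that has both properties and no bad triple.

**Gluing.** List the nodes as $H_1,\dots,H_T$, with defining forms $L_1,\dots,L_T$. Suppose a tuple $F$ of degree-$D$ forms on $V$ restricts to $f_{H_i}$ for all $i<j$. Then $f_{H_j}-F|_{H_j}$ vanishes on each $H_i\cap H_j$ with $i<j$. By property 1, these are distinct hyperplanes of $H_j$.

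The difference therefore equals $Q\prod_{i<j}L_i$ on $H_j$. Here $Q$ is a tuple of forms of degree $D-j+1$, and $Q=0$ if this degree is negative. Extend $Q$ to $V$ and add $Q\prod_{i<j}L_i$ to $F$. By induction, a single tuple $F$ restricts to $f_H$ at every node.

**The tuple $F$ solves the system.** Consider a twisted identity $f_a=f_b\circ\pi$. By (4) and property 2, the form $F_a-F_b\circ\pi$ vanishes on more than $D$ hyperplanes of each depth-one node $H$. So it vanishes on $H$. There are more than $D$ such nodes, so it is zero.

Now consider a local identity. By validity, it holds for $F$ on the $5D+1$ distinct affine hyperplanes $H\cap\{x_0=1\}$ given by the depth-one nodes. Its degree is at most $5D$, so it holds identically.

By Lemma 5, $G$ is 3-colourable. ∎

### C.3. Proof of Lemma 7

Say that a matrix has *cost* $\gamma$ if its entries are inner products $\langle u_i,v_j\rangle$ with $\|u_i\|^2,\|v_j\|^2\le\gamma$. By direct sums, costs add under linear combinations, weighted by the absolute values of the coefficients. By tensor products, costs multiply under entrywise products.

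Fix $\pi$ and $r\le\ell+c$. Index coordinates by pairs $(Y,g)$. Here $Y:\mathbb F_q^r\to V$ is linear, and $g$ lists one degree-$D$ form on $\mathbb F_q^r$ for each identity $f_a=f_b\circ\pi$. We assign vectors to vertices as follows, with all nonzero entries equal to $q^r|V|^{-r/2}$.

- A valid $(H,f)$ with $H\in\mathcal H$ is supported on the pairs $(Y,(f_a\circ Y))$ with $\operatorname{im}Y\subseteq H$.
- A valid $(H',f')$ with $H'\in\mathcal H'$ is supported on the pairs $(Y,(f'_b\circ\pi\circ Y))$ with $\operatorname{im}Y\subseteq\pi^{-1}H'$.
- An invalid vertex receives the zero vector.

Each nonzero vector has squared length $q^{2r}q^{-r}=q^r$. By the choice of $\mathcal H$ and $\mathcal H'$, the space $W=H\cap\pi^{-1}H'$ has codimension exactly two. So the inner product of two valid vertices is
$$q^{2r}\cdot q^{-2r}\,p_r(\Delta)=p_r(\Delta),\qquad\text{where }\Delta=\big(f_a-f'_b\circ\pi\big)\big|_W .$$
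Call this matrix of inner products $G_{\pi,r}$.

By Lemma 4, the matrix $\sum_j\alpha_jG_{\pi,\ell+j}$ is within $\delta$ of the indicator that both vertices are valid and (4) holds for $\pi$. Its cost is at most $2q^{\ell+c}$. The entrywise product of these four matrices is within $(1+\delta)^4-1\le5\delta$ of $E$. Its cost is $\gamma\le16q^{8\ell}\le q^{9\ell}$. All the vectors are explicit and have dimension $n_0^{O(1)}$.

Finally, apply the Johnson–Lindenstrauss lemma. With high probability, a random projection to dimension $O(\gamma^2\delta^{-2}\log n_0)$ preserves all inner products within $\delta$. Let $M$ be the matrix of projected inner products. ∎

### C.4. Proof of Theorem 2

Choose $c$ so that $c/(2c+20)>1/2-\epsilon$, and set $d=q^{(2c+20)\ell}$. With $J$ the all-ones matrix, put
$$P=\frac{M+6\delta J}{1+12\delta}.$$
The entries of $P$ lie in $[0,1]$, and $E/(1+12\delta)\le P\le E+12\delta J$. By (5), $\log n_0\le q$. So by Lemma 7, the weighted bipartite graph with bi-adjacency matrix $P$ has rank at most $d$.

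Replace each colour class by $R=n_0^2$ copies, and give each copy its own colour. The resulting weighted graph has $n=n_0^3$ vertices and $k=2\kappa R$ colours. Its adjacency matrix $\bar A$ still has rank at most $d$, and $d\ge\log n$.

If $G$ is 3-colourable, use the choice from Lemma 6 in every copy. This gives a set $S$ with $\mathbf 1_S^T\bar A\mathbf 1_S\ge k^2/(2+24\delta)$.

If $G$ is not 3-colourable, take any colourful set $S$. Keeping one random copy of each hyperplane gives a choice to which Lemma 6 applies. Averaging over this selection yields
$$\mathbf 1_S^T\bar A\mathbf 1_S\le2R^2(2\delta+12\delta)\kappa^2=7\delta k^2 .$$

To obtain an unweighted graph $A$, include each edge independently with probability equal to its weight. A symmetric matrix with independent, centred, bounded entries has operator norm $O(\sqrt n)$ with high probability (Vershynin, 2018, Section 4.4). Since $d=N^{O(1)}$, (5) gives
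$$\|A-\bar A\|=O(n_0^{3/2})\le k/d .$$
Hence all but $d$ eigenvalues of $A$ lie in $[-k/d,k/d]$, and every density changes by at most $k/d$.

In both $\bar A$ and $A$, the optimum is therefore at least $k/3$ in the first case. In the second case it is at most $8\delta k\le k/d^{1/2-\epsilon}$. By (5), a polynomial-time distinguisher would decide 3-colourability in randomized time $2^{o(N)}$. ∎

## D. Proof of Theorem 3: Trading Time for Accuracy

The algorithm tries every $d$ and every integer value of $k\cdot\mathsf{opt}$, and keeps its best output. So fix $d$, let $\theta$ and $B$ be as in Section 2, and assume that $g=k(\mathsf{opt}-\theta)$ is known and positive.

### D.1. An iterated lift

Let $Q_0=K_\theta$. Let $Q_{s+1}$ consist of the points $z\in Q_s$ for which some symmetric $X$ satisfies
$$X\succeq zz^T,\qquad \operatorname{tr}(BX)\ge g,\qquad bz-Xa\in(b-a^Tz)\,Q_s$$
for every inequality $a^Tx\le b$ that is valid on $K_\theta$.

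These sets are convex. By Farkas' lemma, it suffices to impose the last condition for the $O(n)$ defining inequalities of $K_\theta$. So $Q_t$ has a semidefinite description of size $n^{O(t)}$. It contains the point $x$ of Lemma 2, with $X=xx^T$ at every level.

Build a tree of depth $t$ whose root is any point of $Q_t$. At a node $z\in Q_s$ with $s\ge1$, take a witness $X$, and set
$$w=|B|z,\qquad L=2\max_{x\in K}w^Tx .$$
Here $L>0$. Otherwise $B$ would vanish on the support of $X$, contradicting $\operatorname{tr}(BX)\ge g$. The children of $z$ are
$$z^i=\frac{Xe_i}{z_i}\quad(z_i>0),\qquad\qquad z^0=\frac{Lz-Xw}{L-w^Tz}.$$
They all lie in $Q_{s-1}$.

Let $\beta$ be the maximum of $x^TAz$ over all $x\in K$ and all nodes $z$. By Lemma 1, we can find density $\beta/(6k)$ in time $n^{O(t)}$. If $\beta\ge g/2$ we are done, so assume $\beta<g/2$.

At each internal node, put $C=X-zz^T$. Then $\operatorname{tr}(BC)\ge g-z^TAz\ge g/2$. Also $w=Az+\theta z\le3Az$. Using (3), we obtain
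$$\operatorname{tr}(BCBC)\ge\frac{g^2}{4d},\qquad L\le6\beta. \tag{7}$$

### D.2. Two coupled martingales

Walk down the tree while maintaining a vector $y$, initially zero. At the node $z$, choose a pair $(i,j)$ with probability $z_i|B_{ij}|z_j/L$. In that case, move to $z^i$ and put $\xi=\operatorname{sign}(B_{ij})(z^j-z)$. With the remaining probability $1-w^Tz/L$, move to $z^0$ and put $\xi=0$.

Let $\zeta$ be the change in $z$. Add $\eta=\xi-\mathbb E\xi$ to $y$, where the expectation is conditional on the past. Both $z$ and $y$ are martingales. Since $z^i-z=Ce_i/z_i$, each step satisfies
$$\mathbb E[\zeta^TB\eta]=\mathbb E[\zeta^TB\xi]=\frac1L\sum_{i,j}B_{ij}(CBC)_{ij}=\frac{\operatorname{tr}(BCBC)}{L}\ge\frac{g^2}{24\,d\beta},$$
by (7). Let $\hat z,\hat y$ be the final values. Increments from different steps are uncorrelated, so summing and using (1) gives
$$\frac{t\,g^2}{24\,d\beta}\le\mathbb E[\hat z^TB\hat y]\le\mathbb E\big[(A\hat z)^T|\hat y|\big]\le\beta\;\mathbb E\max\Big\{\|\hat y\|_\infty,\frac{\|\hat y\|_1}k\Big\}. \tag{8}$$

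**Proposition 3.** $\mathbb E\|\hat y\|_\infty=O(\log n)$ *and* $\mathbb E\|\hat y\|_1=O(k\log n)$.

*Proof.* Fix one coordinate, and write $z,y,\zeta,\xi,\eta$ for the entries in that coordinate. The indices $i$ and $j$ have the same distribution. So in each step, every even function $\psi\ge0$ with $\psi(0)=0$ satisfies
$$\mathbb E\psi(\xi)\le\mathbb E\psi(\zeta). \tag{9}$$
In particular, $\mathbb E\eta^2\le\mathbb E\zeta^2$. We also have $|\eta|\le2$ and $0\le z\le1$.

*The $\ell_\infty$ bound.* Let $a=\pm1/10$. Then
$$\mathbb Ee^{a\eta}\le1+a^2\,\mathbb E\zeta^2,\qquad |\mathbb E[\zeta e^{a\eta}]|\le2|a|\,\mathbb E\zeta^2,\qquad e^{a\eta}\ge0.8 .$$
It follows that
$$\mathbb E\big[(2-(z+\zeta)^2)e^{a\eta}\big]\le2-z^2+(2a^2+4|a|-0.8)\,\mathbb E\zeta^2\le2-z^2 .$$
So $(2-z^2)e^{ay}$ is a supermartingale, and $\mathbb Ee^{ay}\le2$ at the end of the walk. Summing over coordinates and signs, and applying Jensen's inequality, gives $\mathbb E\|\hat y\|_\infty\le10\ln(4n)$.

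*The $\ell_1$ bound.* If $z=0$, then neither $z$ nor $y$ moves again. Otherwise put $\psi(u)=u^2/(z+|u|)$. This function is even and convex. It satisfies $\psi(2u)\le4\psi(u)$, and it is within a factor of two of $\min\{|u|,u^2/z\}$. By convexity and (9), $\mathbb E\psi(\eta)\le4\,\mathbb E\psi(\zeta)$.

For vectors $p\ne0$ and $e$ in the plane,
$$\|p+e\|\le\|p\|+\frac{\langle p,e\rangle}{\|p\|}+\min\Big\{2\|e\|,\frac{\|e\|^2}{2\|p\|}\Big\}.$$
Take $p=(z,y)$ and $e=(\zeta,\eta)$. Since $\|p\|\ge z$, the expected increase of $\sqrt{z^2+y^2}$ in one step is $O(\mathbb E\psi(\zeta))$. By Taylor's theorem, the expected increase of $z\ln z$ in the same step is at least $\mathbb E\psi(\zeta)/2$.

Now sum over the steps, and use that $z\ln z\le0$ at the end. If $\bar z$ is the value of this coordinate at the root, then the final value of $y$ satisfies
$$\mathbb E|y|=O\big(\bar z\ln(e/\bar z)\big)=O\big((\bar z+1/n)\ln(en)\big).$$
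The coordinates of the root sum to at most $k$, which proves the claim. ∎

Substituting Proposition 3 into (8) gives $\beta=\Omega\big(g\sqrt{t/(d\log n)}\big)$. This proves Theorem 3. ∎
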